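# The Convergence of Sparse Single-Rank Methods for Solving Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the correction in a quasi-Newton method can be both sparse and of rank one. If it is bounded and satisfies the quasi-Newton equation, then in general it cannot, and the least possible rank is found for every pattern. If that equation is given up, it can. We give a method using one function evaluation and one such correction per step. From good initial data near a nonsingular solution with Lipschitz Jacobian it converges Q-superlinearly, and $r$ steps multiply the error by at most $(\mathrm{const}\cdot\gamma/\sqrt r)^r$. Here $\gamma$ depends only on the pattern, and $\gamma^2$ is the best constant in the one-step error-reduction inequality for randomised sparse single-rank updates. For bands of width $N$ the supremum of $\gamma$ over all dimensions is found exactly, and grows like $(2/\pi)\log N$. For linear equations and arbitrary steps, we also characterise the families of patterns on which some sparse single-rank update has an estimate uniform in the dimension.

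**1. Introduction.** The correction in Broyden's method [2] has rank one, so that an inverse or a factorisation can be carried from one step to the next, but it destroys sparseness. Schubert's correction [3] keeps the sparseness and loses the rank. Broyden [1] drew attention to this loss when he proved the local convergence of Schubert's method, and suggested that for certain problems the triangular factors might still be updated by Bennett's device [4]. One may ask whether the choice between sparseness and single rank is really forced and, if it is not, what it costs to have both.

Both methods are now known to converge superlinearly [5], [6], and Lin, Ye and Zhang [7] have obtained an explicit bound of the form $(\mathrm{const}/\sqrt r)^r$ for the dense one. Several other methods make cheap corrections. Dennis and Marwil [8] update a triangular factor directly and Martínez [9] changes one full column, with restarts in the convergence theorems of both papers. Li [10] replaces columns by difference quotients, which requires extra evaluations. The closest results known to us are those of Ye, Lin and Zhang [11], who replace one column at a time by a column of the true Jacobian, and of Safaryan et al. [12], who follow a true Hessian by compressed corrections. These need derivatives, and their rates for single-column or single-rank corrections deteriorate with the dimension. We borrow the idea of following one matrix by compressed corrections to another, but use function values only.

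Section 2 shows that the quasi-Newton equation is what forces high rank. Sections 3 and 4 describe an algorithm that dispenses with it and prove a bound of the same form as in [7], with one extra factor $\gamma$ determined by the pattern. Section 5 explains in what sense this factor is exact, and Section 6 evaluates it for band matrices, the case tested in [1]. Section 7 finds the limitations common to all sparse single-rank updates, and the last section discusses the work and storage required.

**2. The Rank of a Sparse Secant Correction.** A *pattern* is a set $P\subseteq\{1,\dots,n\}^2$ with no empty row. A real matrix is *sparse* if it vanishes outside $P$, and $Z$ is the space of such matrices. We write $\|\cdot\|$ for the Euclidean norm of a vector or matrix, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_s$ for the spectral norm. The $j$th unit vector is $u_j$. The diagonal projector onto the coordinates in a set $I$ is $T_I$, and $S_j$ is that onto $\{l:(j,l)\in P\}$.

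The *triangle number* $t(P)$, familiar from minimum rank problems, is the greatest $t$ for which there are rows $j_1,\dots,j_t$ and columns $l_1,\dots,l_t$ with

$$(j_a,l_a)\in P,\qquad (j_a,l_b)\notin P\quad\text{for } b<a. \tag{2.1}$$

By a *bounded secant update* we mean a choice of $\Delta=\Delta(B,p,y)\in Z$ such that, for some constant $M$,

$$(B+\Delta)p=y,\qquad \|\Delta\|\le M\|B-A\|$$

whenever $A,B\in Z$, $p\ne0$ and $y=Ap$. Schubert's update is one of these, with $M=1$.

THEOREM 1. *Every bounded secant update uses a correction of rank at least $t(P)$, and there is one whose corrections never have greater rank.*

*Proof.* With indices as in (2.1), take $A-B=\sum_a u_{j_a}u_{l_a}^T$ and $p=\sum_a\eta^a u_{l_a}$, where $\eta>0$. Row $j_a$ of the equation $\Delta p=(A-B)p$ reads

$$\sum_{b\ge a}\Delta_{j_al_b}\eta^b=\eta^a .$$

Since $\Delta$ is bounded, $\Delta_{j_al_a}=1+O(\eta)$. For small $\eta$, therefore, $\Delta$ has a nonsingular triangular submatrix of order $t(P)$.

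Conversely, order the columns by decreasing $|p_l|$. In each row $j$ with $S_jp\neq0$, satisfy the equation by changing only the first permitted element. The other rows satisfy it already. This is a bounded update with $M=\sqrt n$. List the changed columns in the chosen order, and attach to each a row in which it was changed. These indices satisfy (2.1), so at most $t(P)$ columns are changed. This completes the proof.

For the tridiagonal pattern we may take $j_a=a+1$ and $l_a=a$. Rank $n-1$ is thus unavoidable even in this simple case.

**3. The New Algorithm.** A *rectangle* is a set $I\times J$ contained in $P$. A single-rank matrix is sparse precisely when its support is a rectangle. For $D\in Z$, define

$$\|D\|_\square=\max_{I\times J\subseteq P}\|T_IDT_J\|_s,\qquad \gamma=\gamma(P)=\max_{0\ne D\in Z}\frac{\|D\|_s}{\|D\|_\square}. \tag{3.1}$$

Equivalently, $\|D\|_\square$ is the greatest value of $\langle D,U\rangle$ over sparse single-rank $U$ with $\|U\|=1$. For both the full and the diagonal pattern, $\gamma=1$.

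The algorithm keeps two sparse matrices, initially equal. The steps are computed from $B$, while $C$ collects the secant information and is never factorised. New values carry the subscript $+$.

1. Solve $Bp=-f$ and put $x_+=x+p$. Compute $f_+$, stopping if it is zero, and put $y=f_+-f$.

2. Apply Schubert's update to $C$, omitting the terms with $S_jp=0$:

$$\bar C=C+\sum_j u_ju_j^T(y-Cp)\frac{(S_jp)^T}{\|S_jp\|^2},\qquad D=\bar C-B. \tag{3.2}$$

3. Choose a rectangle $I\times J$ and a unit vector $v$ supported in $J$, and put

$$\Delta=\tfrac12T_IDvv^T,\qquad \psi=\|T_IDv\|. \tag{3.3}$$

4. Put $B_+=B+\Delta$ and $C_+=\bar C-\Delta$, and begin the next iteration.

The correction to $B$ is sparse and has rank at most one. Because it is also taken away from $\bar C$, step 4 averages one component of the two matrices. Since $\langle D,\Delta\rangle=\frac12\psi^2$ and $\|\Delta\|^2=\frac14\psi^2$, we have, for *every* matrix $A$,

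$$\|B_+-A\|^2+\|C_+-A\|^2=\|B-A\|^2+\|\bar C-A\|^2-\tfrac12\psi^2. \tag{3.4}$$

We say that a rule for the choice in step 3 is of *type* $(\Gamma,\tau)$, where $\Gamma,\tau\ge0$, if for all $D\in Z$ and $p\ne0$ it gives

$$\|Dp\|/\|p\|\le\Gamma\psi+\tau\|D\|. \tag{3.5}$$

Two rules will mainly concern us. The *rectangle rule* maximises $\psi$, so that $\psi=\|D\|_\square$. It is of type $(\gamma,0)$. The *line rule* selects the row or column of $D$ of greatest norm. Then $\psi$ is this norm and $\Delta$ is half of that row or column. Its type is found in Section 5.

**4. A Local Convergence Proof.** Let $x^*$ be a solution of $f(x)=0$. Subscripts now count iterations, and we write $A=f'(x^*)$, $e_k=x_k-x^*$ and $E_k=B_k-A$. If the algorithm stops, the later iterates are taken equal to the last.

THEOREM 2. *Assume that*

(1) *$f$ is continuously differentiable on a ball centred at $x^*$ and containing $x_0$, on which $f'(x)\in Z$ and $\|f'(x)-A\|\le L\|x-x^*\|$,*

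(2) *$A$ is nonsingular and $B_0=C_0\in Z$,*

(3) *$\alpha\varepsilon\le1/6$, where $\alpha=\|A^{-1}\|_s$ and $\varepsilon^2=\|E_0\|^2+L^2\|e_0\|^2$.*

*Then the algorithm is well defined and $\|e_{k+1}\|\le\frac12\|e_k\|$. If the rule is of type $(\Gamma,\tau)$, then*

$$\|e_r\|\le\Big[4\alpha\varepsilon\Big(\frac{\Gamma}{\sqrt r}+\tau\Big)\Big]^r\|e_0\|,\qquad r=1,2,\dots, \tag{4.1}$$

*and if $\tau=0$ the convergence is Q-superlinear. In particular, the rectangle rule gives $\|e_r\|\le(4\alpha\varepsilon\gamma/\sqrt r)^r\|e_0\|$.*

*Proof.* Consider first one step that does not increase the error. We have $y=\bar Ap$, where $\bar A=\int_0^1f'(x+tp)\,dt$ is sparse and $\|\bar A-A\|\le L\|e\|$. Let $\Pi_j$ be the orthogonal projector onto the span of $S_jp$. Eq. (3.2) gives

$$u_j^T(\bar C-A)=u_j^T(C-A)(1-\Pi_j)+u_j^T(\bar A-A)\Pi_j .$$

The two terms are orthogonal, as was observed in [1], so that

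$$\|\bar C-A\|^2\le\|C-A\|^2+L^2\|e\|^2. \tag{4.2}$$

Moreover $\bar Cp=y$, since both sides vanish in any omitted row. Hence

$$Dp=y-Bp=f_+. \tag{4.3}$$

Put $\Psi_k=\|E_k\|^2+\|C_k-A\|^2$, and suppose that each of the first $k$ steps has at least halved the error. By (3.4) and (4.2),

$$\Psi_k+\tfrac12\sum_{i<k}\psi_i^2+L^2\|e_k\|^2\le2\|E_0\|^2+L^2\sum_{i\le k}\|e_i\|^2\le2\varepsilon^2. \tag{4.4}$$

Thus $\|E_k\|\le\sqrt2\,\varepsilon$, and $B_k$ has an inverse of spectral norm at most $\alpha/(1-\sqrt2\,\alpha\varepsilon)$. Write $f_k=Ae_k+\rho_k$, where $\|\rho_k\|\le\frac12L\|e_k\|^2$. Then $e_{k+1}=B_k^{-1}(E_ke_k-\rho_k)$, and

$$\|e_{k+1}\|\le\frac{(\sqrt2+\frac12)\alpha\varepsilon}{1-\sqrt2\,\alpha\varepsilon}\|e_k\|\le\tfrac12\|e_k\|.$$

By induction, (4.4) holds throughout. Together with (4.2) it yields

$$\sum_k\psi_k^2\le4\varepsilon^2,\qquad \|D_k\|^2\le2\big(\|E_k\|^2+\|\bar C_k-A\|^2\big)\le4\varepsilon^2. \tag{4.5}$$

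Now $\alpha\|f_{k+1}\|\ge(1-\frac14\alpha\varepsilon)\|e_{k+1}\|\ge\frac{23}{24}\|e_{k+1}\|$ and $\|p_k\|\le\frac32\|e_k\|$. By (4.3) and (3.5),

$$\frac{\|e_{k+1}\|}{\|e_k\|}\le2\alpha\frac{\|D_kp_k\|}{\|p_k\|}\le2\alpha(\Gamma\psi_k+2\tau\varepsilon).$$

By (4.5) and Cauchy's inequality, the arithmetic mean of the first $r$ ratios is at most $4\alpha\varepsilon(\Gamma/\sqrt r+\tau)$. Their geometric mean is no greater, which proves (4.1). If $\tau=0$ the ratios are square summable, and so tend to zero. This completes the proof.

We note that the exponent of $r$ cannot be improved in a bound independent of $n$, however the sparse single-rank corrections are chosen. Suppose that $P$ contains the diagonal, has at most $c$ elements in each column, and has order $n\ge cr$. Take $f(x)=x$. Let $x_0$ have ones in its first $cr$ places and zeros elsewhere, and form $B_0$ by adding $\eta=\varepsilon/\sqrt{cr}$ to the first $cr$ diagonal elements of the unit matrix. A correction changes at most $c$ rows, so one of the first $cr$ rows is the same in $B_0,\dots,B_{r-1}$. The corresponding component of the error shows that

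$$\|e_r\|\ge(cr)^{-1/2}\Big(\frac{\eta}{1+\eta}\Big)^r\|e_0\|.$$

**5. The Cost of Single Rank.** The usual proofs of superlinear convergence [5], [6] rest on one property of the update for linear equations. If $A,B\in Z$, $E=B-A$, $p\neq0$ and $y=Ap$, then

$$\|E+\Delta\|^2\le\|E\|^2-\frac1K\,\frac{\|Ep\|^2}{\|p\|^2}. \tag{5.1}$$

Schubert's update has $K=1$. We now find the least $K$ that is possible when $\Delta$ is sparse and of rank at most one. Call two rows *alike* if they have the same $S_j$.

THEOREM 3. (a) *If $\Delta$ is drawn at random from a distribution depending on $B,p,y$, and (5.1) is required in the mean, the least possible $K$ is $\gamma^2$. No smaller value is possible even if the choice depends on $A$.*

(b) *If $\Delta$ is a function of $B,p,y$ alone, the least possible $K$ is the greatest number $c$ of pairwise unlike rows that meet one column.*

*Proof.* (a) For any sparse $\Delta$ of rank at most one,

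$$\|E+\Delta\|^2\ge\|E\|^2-2\|E\|_\square\|\Delta\|+\|\Delta\|^2\ge\|E\|^2-\|E\|_\square^2 .$$

Taking $E$ extremal in (3.1), and $p$ such that $\|Ep\|=\|E\|_s\|p\|$, we obtain $K\ge\gamma^2$.

For the converse, scale so that $\|p\|=1$, and put $z=y-Bp=-Ep$. If $z=0$ take $\Delta=0$. Otherwise let $G$ be Broyden's correction $zp^T$ with its elements outside $P$ set to zero. For every $D\in Z$,

$$\langle G,D\rangle=z^TDp\le\gamma\|z\|\,\|D\|_\square .$$

By the separation theorem, $G/(\gamma\|z\|)$ lies in the convex hull of the compact set of sparse single-rank matrices of unit norm. It is therefore the mean of a random member $U$ of this set. Put $\Delta=(\|z\|/\gamma)U$. Since $\langle E,G\rangle=-\|z\|^2$, the mean of $\|E+\Delta\|^2$ is

$$\|E\|^2+\frac{2\langle E,G\rangle+\|z\|^2}{\gamma^2}=\|E\|^2-\frac{\|z\|^2}{\gamma^2}.$$

(b) Again let $z=y-Bp$. Schubert's correction, restricted to one class of like rows, has rank at most one. It reduces $\|E\|^2$ by the sum of $z_j^2/\|S_jp\|^2$ over the class, read as zero if $S_jp=0$. If $\delta$ is the greatest of these reductions, then $\|z\|^2\le c\delta\|p\|^2$. Thus $K=c$ is attained.

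Conversely, we may add to $A$ any $X\in Z$ with $Xp=0$ without changing $\Delta$. Hence (5.1) forces $\Delta$ to be orthogonal to all such $X$, so that its $j$th row is a multiple of $(S_jp)^T$. If $p$ has no zero component, the nonzero rows of $\Delta$ must then be alike, and the reduction is at most $\delta$. For such $p$ every vector $z$ can occur. Let $z$ be the indicator of $c$ unlike rows meeting column $l$, and let $p\to u_l$. Then $\delta\to1$ and $\|z\|^2=c$, so $K\ge c$. This completes the proof.

For linear equations, (4.5) shows that the rectangle rule satisfies

$$\sum_k\|E_kp_k\|^2/\|p_k\|^2\le4\gamma^2\|E_0\|^2 .$$

The second matrix thus gives, deterministically and within a factor of four, the bound obtained by summing the best randomised inequality (5.1).

To estimate $\gamma$, let $d_r$ be the greatest value of

$$|P\cap(I\times J)|/\max(|I|,|J|)$$

over nonempty sets $I,J$ with at most $r$ members each, and put $d=d_n$. The splitting and the test matrix in the next proof come from the work of Davidson and Donsig [13] on Schur multipliers. See also [14].

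THEOREM 4. *The line rule is of type $(2\sqrt d,0)$, and also of type $(4\sqrt{d_r},\sqrt{d_r/r})$ for every $r$. Under the conditions of Theorem 2 it therefore converges Q-superlinearly, with*

$$\|e_r\|\le\big(20\alpha\varepsilon\sqrt{d_r/r}\,\big)^r\|e_0\|. \tag{5.2}$$

*Moreover $\gamma^2\le4d$. If every rectangle has at most $h$ rows or at most $h$ columns, then $\gamma^2\ge d/(2h)$.*

*Proof.* Let $\psi$ be the greatest norm of a row or column of $D$. Every submatrix has a row or column containing at most $d$ positions of $P$. Removing such lines in turn splits $P$ into a part $P'$ with at most $d$ positions in each column and a part $P''$ with at most $d$ in each row. For the corresponding splitting $D=D'+D''$,

$$\|D'v\|^2\le\psi^2\sum_{(j,l)\in P'}v_l^2\le d\psi^2\|v\|^2,$$

and the same holds for the transpose of $D''$. Hence

$$\|D\|_s\le2\sqrt d\,\psi\le2\sqrt d\,\|D\|_\square. \tag{5.3}$$

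Next let $g,v$ be unit vectors. We use a grouping device that is standard in sparse approximation. Arrange the rows by decreasing $|g_j|$ and divide them into consecutive groups $I_0,I_1,\dots$ of $r$, the last possibly shorter. Form $J_0,J_1,\dots$ from $v$ in the same way. Comparing each group with its predecessor gives

$$\sum_{a\ge1}\max_{I_a}g_j^2\le1/r,\qquad\sum_{b\ge1}\max_{J_b}v_l^2\le1/r .$$

Each $I_a\times J_b$ contains at most $rd_r$ positions of $P$.

The contribution of $I_0\times J_0$ to $g^TDv$ is at most $2\sqrt{d_r}\,\psi$, by (5.3) applied to that submatrix. The rest of the rows $I_0$ contribute at most

$$\psi\sum_{j\in I_0}|g_j|\Big(\sum_{l\notin J_0,\ (j,l)\in P}v_l^2\Big)^{1/2}\le\sqrt{d_r}\,\psi,$$

and so do the rest of the columns $J_0$. Over the remaining positions of $P$ the sum of $g_j^2v_l^2$ is at most $d_r/r$, so they contribute at most $\sqrt{d_r/r}\,\|D\|$. This gives the second type, and (5.2) follows from (4.1).

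Finally, take a submatrix $I\times J$ attaining $d$. Let it contain $m$ positions of $P$, with $a_j$ in row $j$ and $b_l$ in column $l$. Put $X_{jl}=(a_j+b_l)^{-1/2}$ in these positions and zero elsewhere. Every row and column of $X$ has norm at most one, so $\|X\|_\square\le\sqrt h$. Take $g_j=\sqrt{a_j/m}$ and $v_l=\sqrt{b_l/m}$. Summing over the $m$ positions and using convexity gives

$$g^TXv=\frac1m\sum\Big(\frac1{a_j}+\frac1{b_l}\Big)^{-1/2}\ge\Big(\frac{|I|+|J|}{m}\Big)^{-1/2}\ge\sqrt{d/2}.$$

This completes the proof.

As an example, let $P$ consist of the diagonal with a full first row and column, where $n\ge3$. A bounded secant update needs rank at least $n-1$, and the constant in Theorem 3(b) is $n$. Yet $d\le3$, so that $\gamma^2\le12$ for all $n$.

**6. Band Matrices.** For a band of width $N$ and order $n>N$, the constant in Theorem 3(b) is $N$, and Theorem 4 gives only $\gamma^2=O(N)$. The true value is much smaller.

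THEOREM 5. *Let $P=\{(j,l):-w_1\le l-j\le w_2\}$, where $0\le w_1,w_2<n$. Put $N=w_1+w_2+1$ and*

$$\Lambda_N=\frac1N\sum_{t=0}^{N-1}\operatorname{cosec}\frac{(2t+1)\pi}{2N}. \tag{6.1}$$

*Then*

$$\Big(1-\frac{\max(w_1,w_2)}n\Big)\Lambda_N\le\gamma(P)\le\Lambda_N .$$

*In particular, the supremum of $\gamma$ over $n$ is $\Lambda_N=(2/\pi)\log N+O(1)$.*

*Proof.* Write $\sigma(x)=\sin(\pi x/N)$ and $h_t=1/(N\sigma(t+\frac12))$. Let $H$ be the matrix with elements $H_{ab}=h_{a+b}$, $0\le a,b<N$. With $\theta_m=(2m+1)\pi/N$, a geometric sum gives

$$iH_{ab}=\frac1N\sum_{m=0}^{N-1}e^{ia\theta_m}\,e^{i\theta_m/2}\,e^{ib\theta_m}.$$

This expresses $iH$ as a product of three unitary matrices, so $H$ is orthogonal.

For the lower bound, put $D_{jl}=h_{l-j+w_1}$ on $P$. Given a rectangle $I\times J$, let $c=\max I$, $a=c-j$ and $b=l+w_1-c$. On the rectangle we have $a,b\ge0$ and $a+b<N$, so this part of $D$ is a submatrix of $H$. Hence $\|D\|_\square\le1$. On the other hand, $h_0,\dots,h_{N-1}$ are positive and each occurs in $D$ at least $n-\max(w_1,w_2)$ times. Evaluating $g^TDg$ at the constant unit vector gives the lower bound.

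For the upper bound we express the band as a combination of rectangles, weighted by singular vectors of the corners of $H$. For $0\le m<N$, define

$$\beta_m=\prod_{\nu=1}^m\frac{\sigma(\nu-\frac12)}{\sigma(\nu)}>0,\qquad m'=N-1-m .$$

Let $v^m$ have components $v^m_a=\beta_a\beta_{m-a}$ for $0\le a\le m$, and zero for every other index. We claim that

$$\frac{\prod_{\nu=1}^m\sigma(x+\nu)}{\prod_{a=0}^m\sigma(x+a+\frac12)}=\sum_{a=0}^m\frac{v^m_a}{\sigma(x+a+\frac12)}. \tag{6.2}$$

When the denominators are cleared, both sides are homogeneous of degree $m$ in $\sin(\pi x/N)$ and $\cos(\pi x/N)$. They agree at $x=-a-\frac12$, $0\le a\le m$, because

$$\prod_{\nu=1}^m\sigma(\nu-a-\tfrac12)\Big/\prod_{0\le b\le m,\ b\ne a}\sigma(b-a)=\beta_a\beta_{m-a}.$$

These $m+1$ points are distinct modulo $N$, which proves (6.2). We draw two consequences.

First put $x=b$, an integer with $0\le b<N$. The right side of (6.2) is $N(Hv^m)_b$. The left side vanishes for $b>m'$ and is positive for $b\le m'$. For $b<m'$, the ratio of its values at $b+1$ and $b$ is

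$$\frac{\sigma(b+\frac12)\,\sigma(b+m+1)}{\sigma(b+1)\,\sigma(b+m+\frac32)} .$$

Since $\sigma(N-x)=\sigma(x)$, this equals $v^{m'}_{b+1}/v^{m'}_b$. Thus $Hv^m$ is a positive multiple of $v^{m'}$ and, $H$ being orthogonal,

$$(v^{m'})^THv^m=\|v^m\|\,\|v^{m'}\|. \tag{6.3}$$

Secondly, let $x\to+i\infty$ in (6.2) and compare the leading terms. With $\zeta=e^{i\pi/(2N)}$ we obtain

$$\sum_{a+b=m}\beta_a\beta_b\,\zeta^{a-b}=1,\qquad 0\le m<N,$$

the indices being nonnegative. For $0\le t<N$, multiply two of these identities to get

$$\sum_{a+b=t}\ \sum_{\tilde a+\tilde b=N-1-t}\beta_a\beta_{\tilde a}\,\beta_b\beta_{\tilde b}\,\zeta^{(a+\tilde a)-(b+\tilde b)}=1 .$$

Collect the terms with $a+\tilde a=m$, for which $b+\tilde b=m'$. The real part of $\zeta^{m-m'}$ is $\sigma(m+\frac12)$, which is positive, and so

$$\sum_{m=0}^{N-1}\sigma(m+\tfrac12)\sum_{a+b=t}v^m_av^{m'}_b=1,\qquad 0\le t<N. \tag{6.4}$$

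Multiplying by $h_t$, summing over $t$ and using (6.3), we find

$$\sum_{m=0}^{N-1}\sigma(m+\tfrac12)\,\|v^m\|\,\|v^{m'}\|=\Lambda_N. \tag{6.5}$$

Now let $D\in Z$ be arbitrary, and let $g,p$ be unit vectors. For each $m$ and each integer $c$, define vectors by

$$g^{m,c}_j=v^m_{c-j}\,g_j,\qquad p^{m,c}_l=v^{m'}_{l+w_1-c}\,p_l .$$

If both components are nonzero, then $0\le l-j+w_1\le m+m'=N-1$. The product of the supports is therefore a rectangle. By (6.4), with $t=l-j+w_1$,

$$g^TDp=\sum_m\sigma(m+\tfrac12)\sum_c(g^{m,c})^TDp^{m,c}\le\|D\|_\square\sum_m\sigma(m+\tfrac12)\sum_c\|g^{m,c}\|\,\|p^{m,c}\| .$$

Since $\sum_c\|g^{m,c}\|^2=\|v^m\|^2$ and $\sum_c\|p^{m,c}\|^2=\|v^{m'}\|^2$, Cauchy's inequality and (6.5) give $g^TDp\le\Lambda_N\|D\|_\square$, as required.

The asymptotic formula follows because $\operatorname{cosec}\theta-1/\theta-1/(\pi-\theta)$ is bounded on $(0,\pi)$. This completes the proof.

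We note that $\Lambda_N$ does not depend on how the band is placed about the diagonal. For the three widths used in [1],

$$\Lambda_3=5/3,\qquad\Lambda_7\simeq2.202,\qquad\Lambda_{11}\simeq2.489 .$$

The sum (6.1) is itself well known. For odd $N$ it is the Lebesgue constant of trigonometric interpolation at $N$ equally spaced points [15], and it occurs in Mathias's work on triangular truncation [16]. The $v^m_a$ are, apart from normalisation, coefficients of Rogers's $q$-ultraspherical polynomials at $q=e^{2\pi i/N}$, and the summation behind (6.4) is a case of the $q$-Vandermonde identity [17].

**7. Arbitrary Single-Rank Updates.** Theorem 3 concerns updates that make progress at every step. We now remove this restriction. Let $A,B_0\in Z$, let $p_0,p_1,\dots$ be arbitrary nonzero steps, and let $y_k=Ap_k$. Such steps arise when the right-hand side of a linear system changes between iterations. An *update* is now any deterministic choice of sparse corrections $B_{k+1}-B_k$ of rank at most one. It may depend on $P$, $B_0$, $p_0,\dots,p_k$ and even on $A$, and the corrections may be of any size.

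Call an update *uniform* on a family $\mathcal F$ of patterns if there are numbers $\omega_r\to0$ such that

$$\frac1r\sum_{k<r}\frac{\|E_kp_k\|}{\|p_k\|}\le\omega_r\|E_0\| \tag{7.1}$$

for all $P\in\mathcal F$ and all such data. Steps 2–4 of our algorithm define an update with $D_kp_k=-E_kp_k$. Eqs. (3.4) and (4.2), with $L=0$, give (4.5) for arbitrary steps. A rule of type $(\Gamma,\tau)$ therefore satisfies (7.1) with

$$\omega_r=2(\Gamma/\sqrt r+\tau). \tag{7.2}$$

Given probability vectors $a$ on the rows and $b$ on the columns, we assign the weight $a_jb_l$ to the position $(j,l)$. Condition (2) below is a weighted form of the density Erdős–Hajnal property of graph theory, for which see [18].

THEOREM 6. *For any family $\mathcal F$ of patterns, the following are equivalent.*

(1) *Some update is uniform on $\mathcal F$.*

(2) *For each $\mu>0$ there is $\eta>0$ such that, whenever $P\in\mathcal F$ has weight at least $\mu$ under $a$ and $b$, it contains a rectangle $I\times J$ with $a(I)\ge\eta$ and $b(J)\ge\eta$.*

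(3) *For each $\tau>0$ there is $\Gamma$ such that the rectangle rule is of type $(\Gamma,\tau)$ on every $P\in\mathcal F$.*

*Thus the algorithm of Section 3, with the rectangle rule, is uniform whenever any update is.*

*Proof.* By (7.2), condition (3) makes the rectangle rule uniform, and so implies (1).

Assume (1). Choose $r$ with $\omega_r\le\mu/2$, and put $\eta=\mu/(2r)$. Suppose that $P$ has weight at least $\mu$, but that every rectangle has a side of weight less than $\eta$. Put $g_j=\sqrt{a_j}$ and $v_l=\sqrt{b_l}$, and let $E_0$ have the elements $g_jv_l$ on $P$, so that $\|E_0\|\le1$. Choose the steps successively so that $\|E_kp_k\|=\|E_k\|_s\|p_k\|$.

For $k<r$, delete the lighter side of the support of each of the first $k$ corrections. Let $g',v'$ be $g,v$ with the deleted components set to zero. Then

$$\|E_k\|_s\ge g'^TE_kv'=g'^TE_0v'\ge\mu-k\eta>\mu/2 .$$

This contradicts (7.1), and proves (2).

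Assume (2), and take the $\eta$ belonging to $\mu=\tau^2/2$. Given unit vectors $g,v$, use the weights $a_j=g_j^2$ and $b_l=v_l^2$. We remove disjoint rectangles in rounds, keeping the rest of the square partitioned into product sets, which we call boxes. Initially the whole square is the only box.

In each round, consider every box of positive weight in which $P$ has relative weight at least $\mu$. Applying (2) to the conditional weights gives a rectangle inside it of relative weight at least $\eta^2$. Remove this rectangle, and divide the remainder of the box into two boxes.

The other boxes contain a part of $P$ of total weight at most $\mu$. So long as the remaining part of $P$ has weight greater than $2\mu$, each round therefore removes weight at least $\mu\eta^2$. After at most $m=\lceil1/(\mu\eta^2)\rceil$ rounds, fewer than $2^m$ rectangles have been removed and the remaining part of $P$ has weight at most $\tau^2$.

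Each rectangle contributes at most $\|D\|_\square$ to $g^TDv$. By Cauchy's inequality the remainder contributes at most $\tau\|D\|$. Hence $\|D\|_s\le2^m\|D\|_\square+\tau\|D\|$, which gives (3) and completes the proof.

On such a family, Theorem 2 also gives a uniform superlinear bound for nonlinear equations, in terms of $\alpha\varepsilon$ and $r$ alone.

A small proportion of nonzero elements is not enough to ensure (2). Take the diagonal pattern of order $n=m^2$, and add, in an off-diagonal block, the positions of the positive elements of a Sylvester–Hadamard matrix of order $m$. The pattern has at most $2n$ positions, and has weight at least $\frac12$ under uniform weights on the block. The Hadamard matrix has spectral norm $\sqrt m$, however, so a rectangle in the block has at most $m$ positions and weight at most $1/m$.

Rates between $r^{-1/2}$ and no uniform rate at all also occur.

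THEOREM 7. *On the family of patterns containing no $2\times2$ rectangle, the line rule satisfies (7.1) with $\omega_r=15r^{-1/4}$. No update satisfies it with $\omega_r<\frac12(8r)^{-1/4}$.*

*Proof.* We use the classical count of [19]. In a submatrix of order $t$, two columns share at most one row. By convexity the mean number $\rho$ of positions in a row satisfies $\rho(\rho-1)\le t-1$. Thus $d_r\le1+\sqrt r\le2\sqrt r$, and the first statement follows from Theorem 4 and (7.2).

For the second, choose a power $q\geq2$ of two such that $n=q^2+q+1$ lies between $2r$ and $8r$. Let $E_0$ be the incidence matrix of the projective plane of order $q$, and let $P$ be its pattern. Every correction lies in one row or column, and each row or column contains $q+1$ of the $n(q+1)$ positions. After $k<r$ corrections, deleting these lines leaves at least half of the positions.

The deletion argument of Theorem 6, with constant $g$ and $v$, now gives $\|E_k\|_s\ge\frac12(q+1)$. Since $\|E_0\|^2=n(q+1)$ and $q+1\ge\sqrt n$, we have $\|E_k\|_s\ge\frac12n^{-1/4}\|E_0\|$. Choosing each $p_k$ to attain $\|E_k\|_s$ completes the proof.

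**8. Discussion and Conclusions.** The rectangle rule may be expensive, but the line rule needs only $O(|P|)$ operations. For wide bands there is an equally cheap rule that comes within a constant factor of $\Lambda_N$.

Suppose that $P$ is partitioned into $\ell$ families of rectangles, those in one family having no row or column in common. Choose the rectangle that maximises $\|T_IDT_Jp\|/\|T_Jp\|$, ignoring zero denominators, and take $v=T_Jp/\|T_Jp\|$. Each family contributes at most $\psi\|p\|$ to $\|Dp\|$, so this rule is of type $(\ell,0)$. Grouping the indices $j$ and $l+w_1$ in blocks of $N$ divides a band into two systems of triangles, and repeated bisection of these gives $\ell\le2+2\lceil\log_2N\rceil$.

Since $B$ changes by a single-rank matrix and remains sparse, Bennett's device [4] applies, provided that elimination in a fixed order meets no zero pivot. The factors then always fit the same storage pattern, and the extra storage is that of the one sparse matrix $C$. We have not studied rounding errors and report no numerical experiments, so no claim of practical superiority is made.

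The lower bounds of Sections 5 and 7 concern updates driven by arbitrary steps. They do not assert that the iterates for one fixed system are equally slow. We have also not decided whether an update with memory, freed from (5.1), can improve on the logarithmic factor for bands.

We conclude that sparseness, single rank and superlinear convergence can be had together for every pattern, and that it is the quasi-Newton equation for the working matrix that must be given up. Measured by the inequality (5.1), the price for randomised updates is exactly $\gamma^2$, which is at most $25/9$ for a tridiagonal system of any size.
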